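\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\crk}{corank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\poly}{poly}

\title{ETH-Tight Bounds in Deficiency plus Failures\\
for Robust Placement of Vulnerable Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

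\begin{abstract}
A placement of dedicated actuators is $k$-robust if the system stays
structurally controllable when up to $k$ vulnerable actuators fail.
For an $n$-state system with matching deficiency $d$ and all actuators
vulnerable, Wang and Dong find a cheapest such placement with
exponential factor $2^{O(p^4)}$ deterministically and
$2^{O(p^3\log p)}$ with randomization, where $p=d+k$. We show that,
under the Exponential Time Hypothesis (ETH), the optimal factor is
$2^{\Theta(p^2\log p)}$. The lower bound holds for unit costs and
strongly connected state graphs. It uses truncated sums of uniform
matroids whose hyperplanes compare many permutations at once. The
upper bound is a deterministic algorithm for arbitrary state graphs
and nonnegative costs, with running time
$2^{O(d(d+k)\log(d+k))}\poly(n,\ell)$ for $d,k\ge1$, where $\ell$ is
the encoding length of the costs. A dimension count shows that the
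vertex cuts obstructing exchanges in an optimal solution contain at
most $d(d+k)$ nonterminal vertices altogether. Safe locations can be
allowed at the price of a factor two for each source component that
contains both safe and vulnerable states.
\end{abstract}

\section{Introduction}
A linear network is steered through actuators attached to some of
its states. Structural controllability~\cite{Lin} decides from the
zero pattern alone whether a choice of states suffices for almost all
values of the couplings. Actuators can fail, so a designer may ask for
a cheapest choice that still suffices after any $k$ failures. We ask
how much time an exact solution of this problem requires.

Wang and Dong~\cite{WD} split robustness into a quota on each source
component and a spanning condition in a matroid whose rank is the
matching deficiency $d$. They obtain a deterministic algorithm with
exponent $O((d+k)^4)$ when all actuators are vulnerable, and a
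randomized one with exponent $O(kd(d+k)\log(d+1))$ that also allows
safe actuators. Yet the spanning condition is always certified by at
most $d(k+1)$ states. For $k=d$, these algorithms spend polynomially
many bits of guessing on each state of the certificate. We show that
logarithmically many bits are sufficient and, under ETH, necessary.

Our two results are compared with the earlier bounds in
Table~\ref{tab:results}.

\begin{enumerate}[leftmargin=*]
\item Under ETH, no algorithm runs in
$2^{o(dk\log(d+k))}\poly(n)$ time, even for unit costs, strongly
connected graphs, and all actuators vulnerable. This remains true
when $k=\Theta(d^\alpha)$ for any fixed rational $\alpha\ge1$
(Theorem~\ref{thm:lower}). The main step is a matroid of rank $O(q)$
in which resilience to $O(qt)$ failures enforces $\Theta(q^2t)$
equalities between labels from an alphabet of size $\Theta(q)$.

\item For arbitrary graphs and nonnegative costs, with all actuators
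vulnerable, an optimum can be found deterministically with exponent
$O(d(d+k)\log(d+k))$ (Corollary~\ref{cor:upper}). We describe an
optimal certificate by a program of length $O(d(d+k))$ and enumerate
all such programs. One dimension inequality, valid in digraphs with
cycles, bounds the length of the program.
\end{enumerate}

The exponents agree up to a constant whenever $k=\Theta(d^\alpha)$
with $\alpha\ge1$ rational. In particular they agree as functions of
$p=d+k$. They do not agree when $k=o(d)$.

\begin{table}[htbp]
\centering\small
\caption{Exponential factors for exact placement, with $p=d+k$.
The number of source components containing both safe and vulnerable
states is $\mu$. Both new upper bounds are deterministic.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Wang and Dong~\cite{WD} & This paper\\
\midrule
Unit cost, strongly connected & --- & no $2^{o(p^2\log p)}$ under ETH\\
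Weighted, all vulnerable & $2^{O(p^4)}$, deterministic & $2^{O(dp\log p)}$\\
Weighted, mixed failures & $2^{O(kdp\log(d+1))}$, randomized &
 $2^{\mu+O(dp\log p)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Po\c{c}as, Pequito, and Ramos proved that robust placement is NP-hard
for one failure; see the account in~\cite{WD}. Bentert et
al.~\cite{BFGL} introduced the parameterized study of fault-tolerant
matroid bases and asked about transversal matroids and gammoids.
Kundu, Nandi, and Saurabh~\cite{KNS} obtained the quartic exponent for
oracle matroids and the near-cubic exponent for represented matroids
on which~\cite{WD} builds. They also observed that one failure is
NP-hard on gammoids. The matroids arising from state graphs are strict
gammoids, and our bounds settle the dependence on rank plus failures
for that class as well, under ETH. We take the control formulation
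and the completion prices from~\cite{WD}. Exchanging one element
outside a family of hyperplanes is an idea common
to~\cite{BFGL,KNS,WD}.

Our reduction borrows two devices from the lower bounds of Cygan et
al.~\cite{Cygan} for graph embedding: grouping variables into buckets,
and guessing label multiplicities to make a map injective. Bounding
the number of relevant cut vertices by linear algebra goes back to
Kratsch and Wahlstr\"om~\cite{KW}, whose bound is cubic in the number
of terminals. He, Li, and Wahlstr\"om~\cite{HLW} gave a quadratic bound
for acyclic digraphs. Our dimension count is in this spirit, but it
allows cycles and does not depend on the size of the certificate. To
locate the cut vertices we use the enumeration of important separators
by Anand et al.~\cite{ALLS}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower}
proves the lower bound and Section~\ref{sec:upper} gives the
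algorithm; the two can be read independently.
Section~\ref{sec:conclusion} describes the remaining gaps.

\section{System model and matroid formulation}\label{sec:model}
\subsection{Placements and failures}
Consider $\dot x=Ax+B_Pu$ with a set $E$ of $n$ states. Each entry of
$A$ is either zero or an independent parameter. The \emph{state graph}
has an arc $j\to i$ when $A_{ij}$ is a parameter, and it may have
self-loops. A \emph{placement} $P\subseteq E$ attaches one scalar input
to each of its states, at cost $w(P)=\sum_{v\in P}w(v)$. Costs are
nonnegative and have total encoding length $\ell$.

States in a given set $V\subseteq E$ are \emph{vulnerable} and the
others are \emph{safe}; this is their \emph{status}. A set is a
\emph{permitted failure} if it consists of at most $k$ vulnerable
states. The placement $P$ is \emph{$k$-robust} if, for every permitted
failure $F$, the pair $(A,B_{P\setminus F})$ is controllable for some
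values of the parameters. A \emph{source component} is a strongly
connected component of the state graph that no arc enters from outside.

\subsection{The dual matching matroid}
A \emph{pattern} is a matrix $K$ whose nonzero entries are distinct
indeterminates. We work over the field $\mathbb F$ of rational
functions in them. For a column $v$, let $a_v$ be the $v$th coordinate
functional on $\ker K$. The vectors $a_v$ span
$\mathcal A=(\ker K)^*$ and represent a matroid $M(K)$, the dual of
the column matroid of $K$.

A state graph gives the square pattern with a nonzero entry $(j,i)$
for each arc $j\to i$. Its matroid $M$ is the \emph{dual matching
matroid}. The rank $d$ of $M$ is the number of columns missed by a
maximum matching of rows to columns. Ranks in $M$ are computable by
bipartite matching. A set $C$ is \emph{resilient}, or $k$-resilient,
if $C\setminus F$ spans $M$ for every permitted failure $F$.
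Equivalently, there is no hyperplane $H$ for which $C\setminus H$ is a
permitted failure.

\begin{proposition}[{\cite[Proposition 2.2]{WD}}]\label{prop:control}
A placement is $k$-robust if and only if it is resilient and contains,
in each source component, a safe state or at least $k+1$ vulnerable
states.
\end{proposition}

\paragraph{Matroid notation.}
We follow Oxley~\cite{Oxley}, write $[m]=\{1,\ldots,m\}$, and
abbreviate adding and deleting an element by $X+x$ and $X-x$. For a
flat $F$, $\crk(F)$ is the rank of the matroid minus $\rk(F)$.

We use four standard constructions of patterns. The uniform matroid
$U_{r,m}$ is given by $m-r$ full rows. Direct sums are given by block
diagonal patterns. Appending a full row divides $\mathcal A$ by a
generic vector, so it truncates the matroid. Finally, appending a
column $y$ and a row supported on $\Gamma+y$, with no other entry in
column $y$, makes $a_y$ a generic combination of the vectors $a_v$,
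$v\in\Gamma$. We then say that $y$ is \emph{added freely on} $\Gamma$.

\section{A lower bound for strongly connected networks}\label{sec:lower}
Throughout this section all actuators are vulnerable and have unit
cost. We first show that placement can express a choice of one set
from each of several lists, subject to a covering condition on flats.
We then construct a matroid whose covering conditions test equality of
labels. The last step packs a Boolean formula into such labels.

\subsection{From list selection to actuator placement}
\begin{problem}[List selection]\label{prob:list}
The input is a matroid $N$ of rank $r\ge1$, given by a pattern with no
more rows than columns, an integer $\kappa\ge0$ in unary, and nonempty
lists $\Lambda_1,\ldots,\Lambda_J$ of subsets of $E(N)$. Decide whether
one can select $\Gamma_j\in\Lambda_j$ for all $j$ so that
\begin{equation}\label{eq:valid}
 \out(F):=|\{j:\Gamma_j\not\subseteq F\}|\ \ge\ \kappa+\crk(F)
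 \qquad\text{for every proper flat $F$ of $N$.}
\end{equation}
A family satisfying~\eqref{eq:valid} is called \emph{valid}.
\end{problem}

\begin{lemma}\label{lem:list}
List selection reduces in polynomial time to deciding whether a
strongly connected state graph has a $k$-robust placement of at most
a given size, where $k=\kappa+2r+1$ and $r\le d\le r+2J/k+4$.
\end{lemma}
\begin{proof}
Put $k_0=\kappa+2r$. Append $2r$ \emph{full} lists $\{E(N)\}$. Then
append as few lists $\{\varnothing\}$ as possible so that the number of
lists is $h(k_0+2)$ for an integer $h\ge2$. Thus $h\le J/k+2$. Divide
the lists into $h$ classes of size $k_0+2$, with $r$ full lists in each
of the first two classes.

For each class take a \emph{line}, a copy of $U_{2,k_0+2}$ with one
point $v_\Lambda$ for each list $\Lambda$ of the class. Let $N'$ be the
direct sum of $N$ and the lines. For every list $\Lambda$ and every
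$\Gamma\in\Lambda$, add an element $y_{\Lambda,\Gamma}$ freely on
$\Gamma+v_\Lambda$. The resulting matroid $M_0$ has rank $d=r+2h$. We
claim that it has a $k_0$-resilient set of size at most $h(k_0+2)$
exactly when a valid selection exists.

\paragraph{From a selection to a resilient set.}
Extend a valid selection to the appended lists. Let $F'$ be a proper
flat of $N'$ and let $F=F'\cap E(N)$. We show that at least
$k_0+\crk(F')$ of the selected sets $\Gamma+v_\Lambda$ are not contained
in $F'$. A line on which $F'$ has corank $c\in\{1,2\}$ has $k_0+c$
points outside $F'$, so its class supplies $k_0+c$ such sets.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $F'$ contains every line, use~\eqref{eq:valid} and the $2r$
full lists.
\item If it contains all lines but one, use the class of that line.
If $F$ is proper, another class supplies $r\ge\crk(F)$ full lists.
\item Otherwise at least two classes contribute, and the second term
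$k_0$ is at least $r\ge\crk(F)$.
\end{itemize}
By Rado's theorem~\cite[Section 11.2]{Oxley}, the largest independent
partial transversal of a family $(X_i)_{i\in I}$ has size
\[
 \min_{I'\subseteq I}\Bigl(\rk\bigl(\textstyle\bigcup_{i\in I'}X_i\bigr)
 +|I\setminus I'|\Bigr).
\]
Delete at most $k_0$ of the selected sets. Applying the preceding
count to the closure of each union shows that the rest have a partial
transversal that is a basis of $N'$. The corresponding elements
$y_{\Lambda,\Gamma}$ span $M_0$, because their coefficients can be
specialized to give that basis. Hence the selected elements are
$k_0$-resilient.

\paragraph{From a resilient set to a selection.}
Let $P$ be $k_0$-resilient with $|P|\le h(k_0+2)$. Its projection to
the span of any one line spans after $k_0$ deletions, so it has at
least $k_0+2$ nonzero vectors. Each element has nonzero projection to
at most one line. There are therefore exactly $k_0+2$ for each line,
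and any two of them are independent. So $P$ consists of exactly one
element for each list $\Lambda$, either $v_\Lambda$ or some
$y_{\Lambda,\Gamma}$. Select $\Gamma$ in the second case and any member
of $\Lambda$ in the first.

For a proper flat $F$ of $N$, divide by the span of $F$ and of all the
lines. The quotient has dimension $\crk(F)\ge1$, so at least
$k_0+\crk(F)$ elements of $P$ have nonzero image. Each is some
$y_{\Lambda,\Gamma}$ with $\Gamma\not\subseteq F$, and at most $2r$
come from appended lists. This gives~\eqref{eq:valid} and proves the
claim.

\paragraph{The state graph.}
Take states $E(M_0)\cup\{u,\omega\}$, and identify the rows of the
pattern of $M_0$ with distinct states of $E(M_0)$. Put an arc $j\to i$
for each nonzero entry $(j,i)$, and join $u$ to every other state in
both directions. This graph is strongly connected. Row $\omega$ of its
pattern says that $a_u=0$, as do the rows of the states of $E(M_0)$
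not identified with a row. Row $u$ adds $\omega$ freely on $E(M_0)$.
So the dual matching matroid is $M_0$ with a loop $u$ and a free
element $\omega$, and it has rank $d$.

If $P$ is $k_0$-resilient in $M_0$, then $P+\omega$ is $k$-resilient:
deleting $k=k_0+1$ elements of $P$ leaves rank at least $d-1$, and
$\omega$ restores it. Conversely, take a $k$-resilient set and discard
$u$. Delete $\omega$ if it is present, and any element otherwise. What
remains is $k_0$-resilient in $M_0$. Every $k$-resilient set has at
least $k+1$ elements, so it is $k$-robust by
Proposition~\ref{prop:control}. The size bound is $h(k_0+2)+1$.
\end{proof}

\subsection{A block that compares permutations}
Join two copies of an alphabet by all edges between unequal labels.
A further vertex with one neighbor in each copy lies in a triangle
exactly when its two neighbors have different labels. We build a
matroid whose hyperplanes detect such triangles. Many comparisons
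share the edges between unequal labels, so the cost per comparison
is constant.

Fix integers $q\ge s\ge4$ and $\tau\ge2$, and put
\begin{equation}\label{eq:params}
 t=\tau s,\qquad \Delta=16qt,\qquad \delta=2q-2,\qquad
 \kappa=3\Delta-(s+1)t-3\delta-3.
\end{equation}
A \emph{cluster} is a copy of $U_{4,t}$ with points indexed by
$[\tau]\times[s]$. A \emph{block} is the direct sum of clusters
\[
 A_1,\ldots,A_q,\qquad A'_1,\ldots,A'_q,\qquad B_1,\ldots,B_{2q-1},
\]
truncated eight times. It has rank $16q-12$. Given maps
$\pi_{ijz},\pi'_{ijz}\colon[s]\to[s]$ for
$(i,j,z)\in[2q-1]\times[q]\times[\tau]$, consider three kinds of
subsets of the block.
\begin{itemize}[leftmargin=*]
\item \emph{Fixed edges} join $(z,a)\in A_j$ to $(z,a')\in A'_j$
whenever $a\ne a'$.
\item \emph{Variable edges} join $(z,x)\in B_i$ to
$(z,\pi_{ijz}(x))\in A_j$ and to $(z,\pi'_{ijz}(x))\in A'_j$, for every
$j$.
\item \emph{Pads} are copies of a whole cluster. Each cluster receives
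enough of them to be met by exactly $\Delta$ edges and pads.
\end{itemize}
The edges form a simple graph. A cluster meets $2qt$ or $(2q+s-2)t$
edges, whatever the maps are. Its number of pads is therefore
independent of the maps and is at least $13qt$.

Let $N$ be a direct sum of blocks, each with its own maps. An
\emph{assembled family} consists of all pads and fixed edges, together
with \emph{shared sets}. Each shared set is a union of variable edges,
one from every block, and each variable edge is used by exactly one
shared set.

\begin{lemma}[Comparison]\label{lem:block}
An assembled family is valid if and only if, in every block and for
all $i,j,z$, the maps $\pi_{ijz}$ and $\pi'_{ijz}$ are the same
permutation.
\end{lemma}
\begin{proof}
Let $F$ be a proper flat of $N$. Call a cluster \emph{open} if it is
not contained in $F$; then $F$ has at most three of its points. The
proper flats of a block are the flats of corank at least nine before
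truncation. A block with an open cluster thus has at least three.

If there are $\eta\ge4$ open clusters in total, their pads give
\[
 \out(F)\ge13qt\eta\ge3\Delta+qt\eta\ge\kappa+4\eta\ge\kappa+\crk(F).
\]
It remains to consider exactly three open clusters, necessarily in one
block. Such flats correspond to the sets $R$ of at most three points
in these clusters, and $\crk(F)=4-|R|$. A shared set lies in $F$
exactly when its edge in this block does. Let $e$ count the edges
between open clusters, and let $\sigma$ count the edges that meet an
open cluster and lie in $F$. Then
\begin{equation}\label{eq:out}
 \out(F)=3\Delta-e-\sigma .
\end{equation}
Call the triple of open clusters \emph{main} if it has the form
$B_i,A_j,A'_j$. A main triple has $e=(s+1)t$, and every other triple
has $e\le\max\{(s-1)t,2t\}=(s-1)t$. Let $\ext(v)$ count the edges from
$v$ to clusters that are not open, and let $e(R)$ count the edges
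inside $R$. For a main triple, condition~\eqref{eq:valid} reads
\begin{equation}\label{eq:main}
 \sigma=\sum_{v\in R}\ext(v)+e(R)\ \le\ 3\delta+|R|-1 .
\end{equation}

\paragraph{Sufficiency.}
Suppose that the maps are permutations that agree in pairs. Every
point has degree at most $\delta+s$. For a triple that is not main,
\eqref{eq:out} and $t\ge2s$ give
\[
 \out(F)\ge3\Delta-(s-1)t-3(\delta+s)=\kappa+3+2t-3s\ge\kappa+4 .
\]
In a main triple every point has $\ext(v)=\delta$, and there is no
triangle. Hence $\sigma\le3\delta+2$ when $|R|=3$, and
$\sigma\le2\delta+1\le3\delta-1$ when $|R|\le2$. This
proves~\eqref{eq:main}.

\paragraph{Necessity.}
Suppose that the family is valid, and fix $i,j,z$. In the main triple
$B_i,A_j,A'_j$, let $\epsilon(a)$ and $\epsilon'(a)$ be the values of
$\ext-\delta$ at the point $(z,a)$ of $A_j$ and of $A'_j$. Thus
\begin{equation}\label{eq:eps}
 \epsilon(a)=\sum_{i'\ne i}|\pi_{i'jz}^{-1}(a)|-\delta,
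\end{equation}
and likewise for $\epsilon'$. Both functions sum to zero.

Let $\epsilon^*$ be the largest value of either function, and suppose
that $\epsilon^*>0$. By symmetry assume $\epsilon(a)=\epsilon^*$. The
$s-1\ge3$ values $\epsilon'(a')$ with $a'\ne a$ have sum at least
$-\epsilon^*$. The two largest, at $a'_1$ and $a'_2$, therefore have
sum greater than $-\epsilon^*$. Let $R$ consist of $(z,a)\in A_j$ and
$(z,a'_1),(z,a'_2)\in A'_j$. Then $e(R)=2$ and, by integrality,
$\sum_{v\in R}\ext(v)\ge3\delta+1$. This contradicts~\eqref{eq:main}.

Thus $\epsilon=\epsilon'=0$ for every $i$. By~\eqref{eq:eps}, the
number $|\pi_{ijz}^{-1}(a)|$ does not depend on $i$, and so it equals
one. All the maps are therefore permutations, and $\ext=\delta$ on
every main triple. If $\pi_{ijz}(x)\ne\pi'_{ijz}(x)$, then
$(z,x)\in B_i$ and its neighbors in $A_j$ and $A'_j$ form a triangle.
Taking it as $R$ gives $\sigma=3\delta+3$, which again
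contradicts~\eqref{eq:main}.
\end{proof}

\subsection{Packing a formula into edge labels}
An \emph{edge-labeling instance} over $[s]$ is a bipartite multigraph
with a constraint at each vertex on the labels of its incident edges.
It is satisfiable if some labeling of the edges by $[s]$ obeys all the
constraints. Call a CNF formula \emph{sparse} if each clause has at
most three literals and each variable has at most three occurrences.
The next lemma stores $\Omega(\log s)$ variables per edge.

\begin{lemma}\label{lem:pack}
Let $s=2^\lambda$, $b\ge\lambda$, and $m\le b^c$, where
$\lambda,b,m,c$ are positive integers. Consider a sparse formula with
at most $m\lfloor b\lambda/3\rfloor$ variables and at most that many
clauses. It has an equisatisfiable edge-labeling instance over $[s]$
with at most $2^{c+2}m$ vertices and maximum degree at most $3b$. For
fixed $c$, the instance and its constraint tables can be computed in
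time polynomial in $m$ and $s^b$.
\end{lemma}
\begin{proof}
Distribute the variables among $m$ buckets and the clauses among $m$
other buckets, with at most $b\lambda/3$ in each. Each occurrence of a
variable is a \emph{wire} from a variable bucket to a clause bucket,
so a bucket has at most $b\lambda$ wires. Give the clause buckets
distinct addresses in $[b]^c$. An edge will carry between one and
$\lambda$ wires, and its label will list their truth values. It is
\emph{full} if it carries $\lambda$ wires.

We sort the wires by address through layers $0,\ldots,c$, of which
layer $0$ consists of the variable buckets. A vertex in layer $i$
holds at most $b\lambda$ wires, whose addresses agree in the first $i$
digits. If $i<c$, it divides them according to the next digit and packs
each part into edges, at most one of which is not full. This gives at
most $2b$ outgoing edges. For each prefix of length $i+1$ that occurs,
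attach the edges with that prefix to new vertices, $b$ at a time with
at most one smaller remainder. At most $m$ prefixes occur, so the
layer sizes satisfy $n_{i+1}\le2n_i+m$. Hence $n_i\le(2^{i+1}-1)m$.

At most $b\lambda$ edges with a given address enter layer $c$, so at
most $\lambda$ vertices there have that address. Each repacks its
wires into edges, at most one not full, and sends them to the clause
bucket. That bucket receives at most $b+\lambda\le2b$ edges. The graph
is layered, hence bipartite, and has the stated size and degree.

A variable bucket requires all wires of a variable to have one value.
An intermediate vertex requires each wire to keep its value. A clause
bucket requires its clauses to be true. These constraints are
satisfiable exactly when the formula is.
\end{proof}

\subsection{Reduction and guarantee}
We use the following standard consequence of ETH and the
sparsification lemma~\cite{IPZ}: satisfiability of sparse formulas with
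at most $\nu$ variables and at most $\nu$ clauses cannot be decided in
$2^{o(\nu)}$ time.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume ETH and fix a rational $\alpha\ge1$. No algorithm finds a
minimum $k$-robust placement in $2^{o(dk\log(d+k))}\poly(n)$ time, even
for strongly connected state graphs with unit costs, all actuators
vulnerable, and $k=\Theta(d^\alpha)$. In particular, no algorithm runs
in $2^{o(p^2\log p)}\poly(n)$ time for $p=d+k$.
\end{theorem}
\begin{proof}
Hidden constants may depend on $\alpha$. For $s=2^\lambda\ge4$ put
\[
 \tau=\lceil s^{3\alpha-2}\rceil,\quad t=\tau s,\quad b=s^2,\quad
 m=s^2t,\quad c=\lceil3\alpha/2\rceil+1,\quad q=2^{c+1}s .
\]
Then $m\le s^{3\alpha+2}\le b^c$. Given a sparse formula with at most
$\nu$ variables and at most $\nu$ clauses, take the least such $s$
with $m\lfloor b\lambda/3\rfloor\ge\nu$. This gives
\begin{equation}\label{eq:nu}
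 \nu=\Theta(s^4t\log s).
\end{equation}

Apply Lemma~\ref{lem:pack}. Since $q(2q-1)t\ge2^{c+2}m$, we can add
unconstrained vertices and edges so that the multigraph is
$3b$-regular with $q(2q-1)t$ vertices on each side. By K\H{o}nig's
theorem it is a disjoint union of $3b$ perfect matchings. Take one
block for each matching, let $N$ be their direct sum, and define
$\kappa$ by~\eqref{eq:params}. Index the edges of each matching by
\[
 (i,j,z,x)\in[2q-1]\times[q]\times[\tau]\times[s].
\]
The $s$ edges of one matching that share $(i,j,z)$ form a
\emph{bundle}.

\paragraph{Making the labels distinct.}
Every map $[s]\to[s]$ can be written as $\theta\circ\pi$, with $\pi$ a
permutation and $\theta$ nondecreasing. We try all ways to assign a
nondecreasing \emph{decoder} $\theta$ to each bundle. There are at most
$4^s$ decoders and $O(s^3t)$ bundles, so there are $2^{O(s^4t)}$
trials. The formula is satisfiable exactly when, in some trial, there
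is a labeling that is a permutation on each bundle and whose decoded
labels obey all constraints.

\paragraph{The lists.}
Fix a trial. Each pad and each fixed edge forms a one-element list.
Each left vertex of the multigraph receives a list with one set for
every labeling of its incident edges whose decoding obeys its
constraint. The set is a union of one variable edge per block. If the
incident edge in a given matching has index $(i,j,z,x)$ and label $a$,
the variable edge in that block joins $(z,x)\in B_i$ to $(z,a)\in A_j$.
Right vertices are treated in the same way, with $A'_j$ in place of
$A_j$. Discard the trial if a list is empty.

Every selection is an assembled family. The left vertices determine
the maps $\pi_{ijz}$ and the right vertices determine the maps
$\pi'_{ijz}$. By Lemma~\ref{lem:block}, the selection is valid exactly
when both ends of every edge choose the same label and the labels form
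a permutation on each bundle. So the formula is satisfiable if and
only if some trial has a valid selection.

\paragraph{Complexity.}
We have $r=3b(16q-12)=\Theta(s^3)$ and
$\kappa=\Theta(st)=\Theta(s^{3\alpha})$. The number of lists is at
most $\Delta$ times the number of clusters, so $J=O(s^3\kappa)$.
Lemma~\ref{lem:list} gives placement instances with
\[
 d=\Theta(s^3),\qquad k=\Theta(st)=\Theta(d^\alpha),\qquad
 n=2^{O(s^2\log s)} .
\]
By~\eqref{eq:nu}, $dk\log(d+k)=\Theta(\nu)$, whereas $n$ and the number
of trials are $2^{o(\nu)}$. An algorithm with the stated running time
would decide the formula in $2^{o(\nu)}$ time. For the last assertion
take $\alpha=1$, so that $dk=\Theta(p^2)$.
\end{proof}

\section{Exact optimization with a matching exponent}\label{sec:upper}
We turn to arbitrary state graphs with $d,k\ge1$, and put
\[
 Q=d(d+k).
\]
Throughout this section $E$ is partitioned into \emph{groups}, each
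consisting of states of one status and having an integer quota between
zero and its size. We seek a cheapest resilient set that meets every
quota.

The plan is to fix an optimal resilient witness $C$ and name its
elements one at a time. If an earlier state resembles $x\in C$ but
cannot replace it, then a small vertex cut explains why. Naming the
relevant part of that cut makes the resemblance test stricter. We show
that few such steps are needed over the whole of $C$.

\subsection{Boundaries of flats}
Fix a maximum matching of rows to columns in the pattern of the state
graph. Let $T$ be the set of $d$ unmatched columns, called
\emph{terminals}. Define a digraph $D$ on $E$ with an arc $v\to u$ when
$v\notin T$, $u\ne v$, and the row matched to $v$ is nonzero in column
$u$. Write $N^+(v)$ for the set of out-neighbors of $v$. Paths in this
section are paths of $D$, possibly of length zero.

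The matched rows span the row space. Hence the functions
$f\colon E\to\mathbb F$ in the kernel are the solutions of
\begin{equation}\label{eq:rec}
 f(v)=\sum_{u\in N^+(v)}\zeta_{vu}f(u)\qquad(v\notin T),
\end{equation}
with algebraically independent coefficients $\zeta_{vu}$. They are
exactly the functions $v\mapsto c(a_v)$ for linear functionals $c$ on
$\mathcal A$. Every principal submatrix of $I-(\zeta_{vu})$ is
invertible, since its determinant has constant term one.

By the theorem of Ingleton and Piff~\cite{IP}, a set is independent in
$M$ exactly when it is linked to $T$ by vertex-disjoint paths. By
Menger's theorem, $\rk(X)$ is the least number of vertices meeting all
paths from $X$ to $T$. The \emph{boundary} of a flat $H$ is
\[
 \partial H=\{v\in H: v\in T\text{ or }N^+(v)\not\subseteq H\}.
\]
The first part of the next lemma goes back to Mason~\cite{Mason}.

\begin{lemma}\label{lem:boundary}
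Let $H$ be a flat of $M$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item The boundary $\partial H$ is a basis of $H$.
\item For $u\notin H$, the set $\partial H+u$ is linked to $T$ by
disjoint paths whose only vertices in $H$ are the starting vertices in
$\partial H$.
\item If $f\colon H\to\mathbb F$ satisfies~\eqref{eq:rec} at every
$v\in H\setminus\partial H$, then $f(v)=c(a_v)$ on $H$ for some linear
functional $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a smallest set separating $H$ from $T$. The vertices that
$S$ separates from $T$ include $H\cup S$ and have rank at most
$|S|=\rk(H)$, so they are exactly the vertices of $H$. A vertex of
$H\setminus S$ is then a nonterminal with all out-neighbors in $H$.
Hence $\partial H\subseteq S$. Every path from $H$ to $T$ meets
$\partial H$, so $\partial H=S$. Menger's theorem links $S$ to $T$,
which proves~(i).

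By~(i), the set $\partial H+u$ is independent and so is linked to $T$.
A linking path with a later vertex in $H$ would meet $\partial H$ there
or afterwards. This is impossible, since every vertex of $\partial H$
starts a path. This proves~(ii).

The functions in~(iii) are determined by their values on $\partial H$,
so they form a space of dimension $\rk(H)$. The functions
$v\mapsto c(a_v)$ on $H$ form a subspace of the same dimension.
\end{proof}

\subsection{A canonical witness}
For $Y\subseteq E$, let $g(Y)$ be the least cost of a superset of $Y$
meeting the quotas. It is computed greedily in each group and is
monotone in $Y$. The optimum is the least value of $g$ on a resilient
set. We use two facts from~\cite{WD}, where the groups of quota zero
appear as ungrouped elements.

\begin{lemma}[{\cite[Lemmas 4.1 and 4.4]{WD}}]\label{lem:WD}
Every resilient set has a resilient subset of size at most $d(k+1)$.
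There are polynomial-time computable prices $\widehat w(x)$,
nondecreasing in $w(x)$ within each group, such that for
$x,y\notin Y$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item $g(Y+x)-g(Y)\ge\widehat w(x)$, with equality if $Y$ is disjoint
from the group of $x$;
\item $g(Y+y)\le g(Y+x)$ if $x$ and $y$ share a group and
$w(y)\le w(x)$.
\end{enumerate}
\end{lemma}

Order the states by $\widehat w$, then by $w$, then by name, and write
$\prec$ for this order. Assume that a resilient set exists. Choose a
resilient $C$ minimizing first $g(C)$, then $|C|$, and then the sum of
the positions of its elements. By Lemma~\ref{lem:WD},
$|C|\le d(k+1)\le Q$. Call a hyperplane $H$ \emph{tight} if
\[
 |C\setminus H|\le k+1\qquad\text{and}\qquad\cl(C\cap H)=H .
\]

\begin{lemma}[Obstructed exchanges]\label{lem:exchange}
Let $x\in C$ and $y\notin C$ have the same status, with $y\prec x$.
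Suppose that the group of $y$ contains $x$ or is disjoint from $C$.
Then some tight hyperplane contains $y$ but not $x$.
\end{lemma}
\begin{proof}
Put $C'=C-x+y$. Lemma~\ref{lem:WD} gives $g(C')\le g(C)$, by~(ii) in
the first case and by~(i) in the second. By the choice of $C$, the set
$C'$ is not resilient. So there is a hyperplane $H$ for which
$C'\setminus H$ is a permitted failure, whereas $C\setminus H$ is not.
Since $x$ and $y$ have the same status, this forces $x\notin H$ and
$y\in H$. Thus $C\setminus H=(C'\setminus H)+x$ has at most $k+1$
elements. After the failure of $C'\setminus H$, the survivors
$(C\cap H)+x$ span $M$. Hence $C\cap H$ spans $H$.
\end{proof}

\subsection{A dimension bound for tight hyperplanes}
There may be exponentially many tight hyperplanes, but we show that
their boundaries use few vertices. For each tight $H$, choose a
functional $c_H$ on $\mathcal A$ with $c_H(a_v)=0$ exactly when
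$v\in H$. Let $\overline{\mathcal A}$ be the quotient of $\mathcal A$
by the common kernel of these functionals, and let $\rho\le d$ be its
dimension. For $X\subseteq E$ put
\[
 L(X)=\{a\in\overline{\mathcal A}:c_H(a)=0
 \text{ for every tight }H\supseteq X\}.
\]
Write $L_v=L(\{v\})$, and $L_v^+=L(N^+(v))$ for $v\notin T$. The space
$L_v$ contains the image of $a_v$. So, for tight $H$,
\begin{equation}\label{eq:member}
 L_v\subseteq\ker c_H\quad\Longleftrightarrow\quad v\in H .
\end{equation}
By~\eqref{eq:rec}, a hyperplane containing $N^+(v)$ contains $v$.
Hence $L_v\subseteq L_v^+$, and we define the \emph{gap}
\[
 \gamma(v)=\dim L_v^+-\dim L_v\ge0\qquad(v\notin T).
\]
Write $\gamma(R)=\sum_{v\in R}\gamma(v)$.

\begin{lemma}[Total gap]\label{lem:gap}
Every nonterminal in the boundary of a tight hyperplane has positive
gap. Moreover,
\[
 \sum_{x\in C}\dim L_x\le d(k+1)\qquad\text{and}\qquad
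 \gamma(E\setminus T)\le Q .
\]
\end{lemma}
\begin{proof}
A vertex $v\in\partial H\setminus T$ has an out-neighbor $u\notin H$.
By~\eqref{eq:member}, $c_H$ vanishes on $L_v$ but not on
$L_u\subseteq L_v^+$. So $\gamma(v)\ge1$.

Choose tight hyperplanes $H_1,\ldots,H_\rho$ whose functionals are
coordinates on $\overline{\mathcal A}$. Then
$\dim L_x\le|\{j:x\notin H_j\}|$. Each $H_j$ misses at most $k+1$
elements of $C$, which proves the first inequality.

For the second, let $\mathcal X$ be the space of maps
$\xi\colon E\to\overline{\mathcal A}$ such that
\begin{equation}\label{eq:residual}
 \xi(v)-\sum_{u\in N^+(v)}\zeta_{vu}\xi(u)\in L_v^+\qquad(v\notin T).
\end{equation}
The left sides of~\eqref{eq:residual} and the values on $T$ can be
prescribed freely, and they determine $\xi$. Therefore
\[
 \dim\mathcal X=d\rho+\sum_{v\notin T}\dim L_v^+ .
\]
Let $\xi\in\mathcal X$ and let $H$ be tight. For
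$v\in H\setminus\partial H$ we have $N^+(v)\subseteq H$, so $c_H$
vanishes on $L_v^+$ and $c_H\circ\xi$ satisfies~\eqref{eq:rec} at $v$.
By Lemma~\ref{lem:boundary}(iii),
\begin{equation}\label{eq:linear}
 c_H(\xi(v))=c(a_v)\quad(v\in H)\qquad
 \text{for some functional $c$ depending on $\xi$ and $H$.}
\end{equation}

Now consider the restriction map $\xi\mapsto\xi|_C$ on $\mathcal X$.
By~\eqref{eq:linear}, the coordinate $c_{H_j}\circ\xi$ ranges over a
space of dimension at most $d-1$ on $C\cap H_j$. It has at most $k+1$
further values on $C$. So the image has dimension at most $\rho(d+k)$.

If $\xi|_C=0$, the functional $c$ in~\eqref{eq:linear} vanishes on
$C\cap H$, and hence on its closure $H$. As this holds for every tight
$H$, we get $\xi(v)\in L_v$ for all $v$. So the kernel has dimension at
most $d\rho+\sum_{v\notin T}\dim L_v$. Comparing with $\dim\mathcal X$
gives $\gamma(E\setminus T)\le\rho(d+k)\le Q$.
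\end{proof}

\subsection{Locating boundary vertices}
For $T\subseteq Z\subseteq E$ and $X\subseteq E$, let $\first_Z(X)$ be
the set of vertices $z\in Z$ at which some path from $X$ meets $Z$ for
the first time. We write $\first_Z(x)$ when $X=\{x\}$. In particular,
$\first_Z(z)=\{z\}$ for $z\in Z$.

In a digraph, an $o$--$B$ separator is a vertex set meeting every path
from the vertex $o$ to the set $B$. Its \emph{reach} is the set of
vertices reachable from $o$ after its deletion. It is \emph{important}
if it is inclusion-minimal and no $o$--$B$ separator of at most its
size has a reach properly containing its own. We use the one-source
case of~\cite[Theorem 1.1]{ALLS}. For $o\notin Z$, the important
$o$--$B$ separators of size at most $j$, over all $B\subseteq Z$,
number at most $4^j(|Z|+1)^{2j}$. They can be listed within this bound
times a polynomial in the size of the digraph.

\begin{lemma}\label{lem:sep}
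For $T\subseteq Z\subseteq E$, $X\subseteq E$, and $j\ge1$, one can
compute in $(2|Z|+2)^{2j}\poly(n)$ time a family $\mathcal R_j(X,Z)$ of
at most $(2|Z|+2)^{2j}$ subsets of $E\setminus Z$, each of size $j$,
with the following property. If a flat $H$ contains $X$ but does not
contain $\first_Z(X)$, then for some $j\ge1$ a member of
$\mathcal R_j(X,Z)$ is contained in $\partial H$.
\end{lemma}
\begin{proof}
Form $D'$ from $D$ by deleting the arcs with tail in $Z$ and adding a
vertex $o$ with arcs to $X$. Let $\mathcal R_j(X,Z)$ consist of the
important $o$--$B$ separators of size $j$ in $D'$, over all
$B\subseteq Z$, that lie in $E\setminus Z$.

Given $H$, put $B=Z\setminus H$ and
$R=\first_{Z\cup\partial H}(X)\setminus Z\subseteq\partial H$. A path
of $D'$ from $X$ to $B$ meets $\partial H$ before its last vertex, and
so it meets $R$. Such a path exists by assumption. Thus $R$ is a
nonempty $o$--$B$ separator, and each of its vertices has an
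in-neighbor in its reach.

Every $v\in R$ has an out-neighbor $u_v\notin H$. Take the paths of
Lemma~\ref{lem:boundary}(ii) that start in $R+u_v$, and stop each at
its first vertex in $Z$. This gives $|R|+1$ disjoint paths of $D'$ from
$R+u_v$ to $B$. In particular, $R$ is inclusion-minimal.

Suppose that the reach of a separator $R'$ properly contains that of
$R$. It then contains some $v\in R$, so it contains an in-neighbor of
every vertex of $R+u_v$. Hence $R'$ meets all $|R|+1$ paths. This
shows that $R$ is important.
\end{proof}

\subsection{Algorithm and guarantee}
A \emph{program} maintains sets $W\subseteq Z\subseteq E$, an output
set $Y$, a collection of \emph{recorded} groups, and a \emph{scope}
$U\subseteq E$. Initially $Z=T$ and everything else is empty. At any
moment the \emph{candidate} is the $\prec$-first state
$y\in U\setminus Y$ with $W\subseteq\first_Z(y)$, if there is one.
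There are four kinds of instruction.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item Insert a vertex of $Z$ into $W$, or delete one from $W$.
\item Append the candidate to $Y$, or record its group.
\item Set $U$ to one recorded group, or to the union of all unrecorded
groups of one status.
\item Let $X$ be the singleton of the candidate, the singleton of an
element of $Y$, or $N^+(z)$ for some $z\in Z$. Add a member of
$\mathcal R_j(X,Z)$ to $Z$.
\end{enumerate}
Instruction (I4) has \emph{length} $j$ and the others have length one.
The length of a program is the sum of the lengths of its instructions.

\begin{lemma}\label{lem:program}
Some program of length at most $11Q$ ends with $Y=C$.
\end{lemma}
\begin{proof}
Call $X$ \emph{exposed} if some tight hyperplane contains $X$ but does
not contain $\first_Z(X)$. If $X$ is not exposed, then
\begin{equation}\label{eq:unexposed}
 L_u\subseteq L(X)\qquad\text{for all }u\in\first_Z(X).
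\end{equation}
If $X$ is exposed, Lemmas~\ref{lem:sep} and~\ref{lem:gap} let
instruction (I4) add a nonempty set of new vertices of positive gap.
We use (I4) only in this way, so its total length is at most $Q$. A
\emph{refinement} is a sequence of such instructions after which no
set $N^+(z)$ with $z\in Z\setminus T$ is exposed. Any sequence extends
to a refinement, because $Z$ keeps growing.

\paragraph{Rounds.}
While $Y\ne C$, choose $x\in C\setminus Y$ and run the following round,
starting with $W=\varnothing$. Set the scope to the group of $x$ if
that group is recorded, and otherwise to the union of the unrecorded
groups with the status of $x$. We maintain $W\subseteq\first_Z(x)$, so
until $x$ is output the candidate $y$ exists and $y\preceq x$. Apply
the first case that fits, and repeat until $x\in Y$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $y\in C$, append it to $Y$.
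\item If the group of $y$ is unrecorded and meets $C$, record it and
reset the scope by the same rule.
\item If $\{y\}$ is exposed, perform a refinement whose first
instruction uses $X=\{y\}$.
\item Otherwise Lemma~\ref{lem:exchange} applies, since the only
recorded group that can lie in the scope is that of $x$. It gives a
tight $H$ with $x\notin H$ and $y\in H$. As $\{y\}$ is not exposed,
$W\subseteq\first_Z(y)\subseteq H$. By Lemma~\ref{lem:boundary}(ii),
there is a vertex $u\in\first_Z(x)\setminus H$. Insert it into $W$.
\end{enumerate}
Once $x\in Y$, perform a last refinement, continued until $\{x\}$ is
also not exposed. After every refinement, say from $Z$ to
$Z'=Z\cup R$ with $R\cap Z=\varnothing$, use (I1) to replace $W$ by
\[
 W'=(W\cup R)\cap\first_{Z'}(x).
\]
At the end of the round, empty $W$.

\paragraph{Potential.}
Put $\varphi(W)=\dim\sum_{u\in W}L_u$. By~\eqref{eq:member}, case~(d)
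raises $\varphi$ by at least one. We claim that every refinement
satisfies
\begin{equation}\label{eq:drop}
 \varphi(W')\ge\varphi(W)-\gamma(R).
\end{equation}
List the vertices of $R$ that $x$ reaches in $D-Z$ by nondecreasing
distance from $x$ in that digraph; the list is empty if $x\in Z$. Start
with the space $\sum_{u\in W'}L_u$, and add the spaces $L_v^+$ in the
order of the list.

Consider a shortest path from $x$ to a listed vertex $v$ in $D-Z$. If
$v$ is its first vertex in $R$, then $v\in W'$. Otherwise the previous
vertex $v'$ of $R$ on it is earlier in the list, and
$v\in\first_{Z'}(N^+(v'))$. Then $L_v\subseteq L_{v'}^+$
by~\eqref{eq:unexposed}. In both cases $L_v$ is already present when
$L_v^+$ is added, so the dimension rises by at most $\gamma(v)$.

The final space contains $L_u$ for every $u\in W$. Indeed, take a path
from $x$ that first meets $Z$ at $u$. If it avoids $R$, then $u\in W'$.
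Otherwise its last vertex $v$ in $R$ is listed, and
$L_u\subseteq L_v^+$ by~\eqref{eq:unexposed}. This
proves~\eqref{eq:drop}.

\paragraph{Length.}
Cases (a) and (b) each occur at most $|C|$ times in the whole program,
case~(c) enlarges $Z$, and case~(d) raises $\varphi\le\rho$. So every
round ends. After its last refinement, \eqref{eq:unexposed} gives
$\varphi(W)\le\dim L_x$. By~\eqref{eq:drop}, the number of
occurrences of~(d) in the round is at most $\dim L_x$ plus the total
gap of the vertices added to $Z$ in that round. Each vertex is added
only once. Lemma~\ref{lem:gap} therefore bounds the number of
occurrences of~(d) over all rounds by $d(k+1)+Q\le2Q$.

Refinements insert at most $Q$ further vertices into $W$, and
deletions do not outnumber insertions. So (I1) is used at most $6Q$
times. Each of (I2) and (I3) is used at most $2|C|\le2Q$ times, and
(I4) has total length at most $Q$. The sum is at most $11Q$.
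\end{proof}

\begin{algorithm}[Program enumeration]\label{alg:enum}
\leavevmode
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Compute $D$, $T$, and the order $\prec$.
\item Run every executable program of length at most $11Q$, and test
its output $Y$ for resilience.
\item Among the resilient outputs, choose one minimizing $g(Y)$ and
return its cheapest completion. If there is none, report infeasibility.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Weighted disjoint quotas]\label{thm:upper}
Let $M$ be the dual matching matroid of a state graph, let $d,k\ge1$,
and let each group consist of states of one status.
Algorithm~\ref{alg:enum} finds a minimum-cost resilient set meeting
the quotas, or certifies that none exists, deterministically in
$2^{O(d(d+k)\log(d+k))}\poly(n,\ell)$ time.
\end{theorem}
\begin{proof}
Every returned set is feasible. On a feasible instance,
Lemma~\ref{lem:program} shows that $C$ is among the outputs, so the
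returned set is optimal.

In a program of length at most $11Q$, the sets $Z$ and $Y$ and the
collection of recorded groups have size at most $12Q$. By
Lemma~\ref{lem:sep}, there are $Q^{O(j)}$ choices for an instruction
of length $j$, and they can be listed in $Q^{O(j)}\poly(n)$ time. There
are at most $2^{11Q}$ sequences of lengths, hence $Q^{O(Q)}$ programs.
Candidates are found by graph search. Testing an output takes at most
$2^{11Q}$ matching computations, and completing it takes polynomial
time. Finally, $\log Q=O(\log(d+k))$.
\end{proof}

\begin{corollary}[Deterministic actuator optimization]\label{cor:upper}
For arbitrary state graphs, nonnegative costs, and $d,k\ge1$, a
minimum-cost $k$-robust placement can be found, or infeasibility
certified, deterministically in
\[
 2^{\mu+O(d(d+k)\log(d+k))}\poly(n,\ell)
\]
time. Here $\mu$ is the number of source components containing both
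safe and vulnerable states. In particular, $\mu=0$ when all actuators
are vulnerable, and $\mu\le1$ for strongly connected graphs.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:control}, each source component needs quota
one on its safe states or quota $k+1$ on its vulnerable states. Only
$\mu$ components offer both options. Try all $2^\mu$ combinations,
discarding those with a quota larger than its group. Put the remaining
states into two groups of quota zero according to status, and apply
Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}
The cases $d=0$ and $k=0$ are solvable in polynomial time~\cite{WD}.
With all actuators vulnerable, Theorem~\ref{thm:lower} and
Corollary~\ref{cor:upper} therefore show that the quartic exponent
in $p=d+k$ can be lowered to $O(p^2\log p)$ and, under ETH, no further.
Arbitrary costs and many source components do not change the order of
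the exponent, since the hard instances have unit costs and a single
component. On those instances robustness is the same as resilience, so
the lower bound also applies to fault-tolerant bases of strict
gammoids. Under the randomized form of ETH it applies to bounded-error
algorithms, because polynomially many repetitions make all trials of
the reduction correct with high probability.

Three questions remain. For $k=o(d)$, we do not determine the optimal
exponent as a function of both parameters; it is natural to ask
whether $O(dk\log(d+k))$ is attainable throughout. For mixed failures,
our bounds match in $p$ only when $\mu=O(p^2\log p)$, and we do not
know whether the factor $2^\mu$ can be removed at the same exponent.
Finally, the results concern exact optimization and leave open the
best approximation ratio for one failure.

\end{document}
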